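# Selective sampling for cost-sensitive multiclass prediction with unbounded weights on log-concave streams

Claude

*Autonomous unpublished manuscript*

## Abstract

We study selective sampling for cost-sensitive prediction with $K$ classes, when the labels follow a generalized linear model in $\mathbb R^d$. Existing guarantees depend on the smallest curvature of the link, and for the multinomial logit model they deteriorate exponentially with the size of the weights. We remove this dependence when the $T$ examples are drawn independently from an unknown centered log-concave distribution. The model has no intercept, and its known link belongs to a family that contains the multinomial logit and probit.

Let $T_\epsilon$ count the rounds with margin at most $\epsilon$, and let $L\asymp K+\log(T/\delta)$. For any weight matrix, with probability $1-\delta$, our algorithm has regret $\epsilon T_\epsilon+O(dKL^2/\epsilon)$ for all cost matrices with entries in $[0,1]$ simultaneously. Under the logit link it makes $dL^{O(1)}/\epsilon^2+d(L/K)^{O(K)}$ queries.

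We also locate the number of classes at which such savings end. For the logit link, the 0/1 cost, fixed $\epsilon\le1/2$ and $K\le d=T^{o(1)}$, regret $\epsilon T_\epsilon+T^{o(1)}$ can be guaranteed with $T^{o(1)}$ queries if and only if $K=o(\log T)$.

## 1. Introduction

A selective sampler predicts on every example of a stream but pays only for the labels it requests. The binary theory of Cesa-Bianchi et al. (2009) and Dekel et al. (2010) was extended by Agarwal (2013) to $K$ classes, general cost matrices and generalized linear models. Up to logarithms and constants describing the costs and the smoothness of the link, his first query rule has regret $\epsilon T_\epsilon+d/(\gamma_\ell^2\epsilon)$ and makes $d^2K/(\gamma_\ell^2\epsilon^2)$ queries. Here $\gamma_\ell$ is the strong convexity constant of the link over all attainable scores. Sekhari et al. (2023) treat general function classes, on both adversarial and independent streams, and also assume strong convexity.

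For the logit link, $\gamma_\ell$ is exponentially small in the range of the scores. Large scores mean clean labels, so these guarantees vanish in the regime where active learning should help most.

Curvature is not needed when all labels are observed (Foster et al., 2018), and in logistic bandits it can be moved to lower order terms (Faury et al., 2020; Boudart et al., 2025). For selective sampling, removing it requires an assumption on the stream. Noiseless halfspaces are limits of the model, and they admit no exponential label savings under general distributions (Dasgupta, 2005). The same is true under a Gaussian if an intercept is allowed and the unlabeled sample has polynomial size (Diakonikolas et al., 2024).

For two classes, the standard remedy is to assume a centered log-concave distribution (Balcan & Long, 2013). The errors of a good classifier then concentrate in a thin band around one hyperplane. The multiclass model brings two new difficulties. A class that has never been observed can hide near any face of the cone in which another class leads. Also, the Bayes regions of a general cost matrix are curved, and they depend on the probabilities of classes that do not lead.

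We show that the same distributional assumption nevertheless suffices. Our contributions are as follows.

- We give regret and query bounds in which the weight matrix appears only through $T_\epsilon$. The query bound is linear in $d$. For the logit and the independent probit, the coefficient of $d/\epsilon^2$ is a fixed polynomial in $K$ and $\log(T/\delta)$.
- The algorithm groups examples by the binary orders of magnitude of *all* their score gaps, and separately by their estimated class probabilities. It labels the first few examples of every group. It solves $O(\log T)$ convex programs and needs no knowledge of the distribution or the size of the weights.
- The query bound has an additive term that is exponential in $K$. A lower bound shows that, for the logit link, this term gives the correct threshold $K\asymp\log T$.

General regression-based methods (Krishnamurthy et al., 2017; Zhu & Nowak, 2022) express label complexity through disagreement coefficients. We know of no earlier bound on these coefficients for the multiclass logit model that is uniform over the weights. Chen & Biros (2024) study pool-based multinomial regression through Fisher information ratios. Diakonikolas et al. (2026) study passive robust learning of multiclass linear classifiers under Gaussian marginals. Our geometric argument adapts Macbeath regions, as used in the cap coverings of Bárány & Larman (1988). Related powers of logarithms appear in a conjecture of Besau et al. (2022) on random points in wedges.

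Section 2 gives the setup, Section 3 the algorithm and Section 4 the results. The proofs are in the appendices.

## 2. Setup and assumptions

### 2.1. Generalized linear models and cost-sensitive regret

On round $t\le T$ the learner sees $x_t\in\mathbb R^d$, predicts $\hat y_t$, and decides whether to query $y_t\in\{1,\dots,K\}$. We write $N_T$ for the number of queries. The pairs $(x_t,y_t)$ are i.i.d., and

$$\mathbb P(y_t=j\mid x_t)=p_j(W^*x_t),\qquad p_j(z)=\mathbb P\big(j=\arg\max_l\,(z_l+\xi_l)\big).\tag{1}$$

The matrix $W^*\in\mathbb R^{K\times d}$ is unknown and unrestricted. The law of the noise $\xi\in\mathbb R^K$ is known. This is the generalized linear model $p=\nabla\Phi$ with $\Phi(z)=\mathbb E\max_l(z_l+\xi_l)$. We say that the maximizing class *wins* under $z$.

Given a cost matrix $C\in[0,1]^{K\times K}$, predicting $a$ under a label distribution $q$ has expected cost $\sum_jq_jC(j,a)$. The *margin* of $q$ is the difference between the two smallest of these $K$ numbers. Let $T_\epsilon$ count the rounds on which $p(W^*x_t)$ has margin at most $\epsilon$. The regret is

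$$R_T=\sum_{t=1}^T\Big(\mathbb E[C(y_t,a)\mid x_t]\big|_{a=\hat y_t}-\min_a\mathbb E[C(y_t,a)\mid x_t]\Big).$$

### 2.2. Assumptions

Throughout, $K,T\ge2$ and $\delta\in(0,1/2)$. The letter $c$ denotes universal constants that may change from line to line. For a sufficiently large universal $c_0$, put

$$L=c_0\big(K+\log(T/\delta)\big),\qquad \tau=e^{-L}.$$

**Assumption 1.** The law $\mu$ of $x_t$ has mean zero and a log-concave density.

**Assumption 2.** The noise $\xi$ has a log-concave density, and $\mathbb E\xi_j^2\le2$ for all $j$. There is $\kappa\in[1,T]$ such that, for every $j$:

- $p_j(0)\ge\pi_0:=1/(\kappa K)$;
- given the other coordinates, the density $f$ and survival function $\bar F$ of $\xi_j$ satisfy $f\le\kappa(\bar F+\tau)$.

Independent standard Gumbel noise gives the multinomial logit. Its hazard rate is at most one, so $\kappa=1$. Independent standard Gaussian noise gives the probit, with $\kappa=1+\sqrt{2L}$ whenever this is at most $T$. Indeed, the Gaussian hazard rate at $u$ is at most $1+\max(u,0)$, and the density is below $\tau$ for $u>\sqrt{2L}$. A fixed nonsingular covariance changes $\kappa$ by a constant factor.

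The next lemma replaces strong convexity and smoothness by versions weighted with the class probabilities. Let $\mathbf 1_j$ be the $j$th basis vector.

**Lemma 1.** *Under Assumption 2, each $p_j$ is log-concave, and the following hold for all $z,z'\in\mathbb R^K$, all classes $i,j$ and all $t\ge0$.*

*(a) $p_j(z-t\mathbf 1_j)+\tau\ge e^{-\kappa t}(p_j(z)+\tau)$.*

*(b) If $z_j$ is a largest coordinate, then $p_j(z)\ge\pi_0$. If it is within $t$ of the largest, then $p_j(z)\ge\pi_0e^{-\kappa t}-\tau$. If $z_i-z_j\ge4L$, then $p_j(z)\le\tau$.*

*(c) With $\Delta=z'-z$ and $\bar p_l=\max\{p_l(z),p_l(z')\}$,*

$$\frac{\bar p_i\,\bar p_j\min\{1,|\Delta_j-\Delta_i|\}}{5K^{3/2}}\le\|p(z)-p(z')\|_1\le8\kappa\sum_l(\bar p_l+\tau)\min\{1,|\Delta_l-\Delta_i|\}.$$

## 3. Selective sampling by stratified gaps

Let $V$ be the current estimate of $W^*$. The *leader* $i(x)$ is the smallest index maximizing $\langle V_i,x\rangle$. The *gaps* are $g_j^V(x)=\langle V_{i(x)}-V_j,x\rangle\ge0$. We use two kinds of *cells*.

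- A *stratum* is the set of points with a given leader and given values of all the indices $\lfloor\log_2g_j^V(x)\rfloor$, $j\ne i(x)$. A zero gap has index $-\infty$.
- A *band* is a set $B_{ijm}=\{x: i(x)=i,\ p_j(Vx)\ge e^{-m}\}$, for $j\ne i$ and an integer $1\le m\le m_0:=\lfloor L/2\rfloor$.

All cells are convex. The strata partition $\mathbb R^d$, and there are at most $K^2L/2$ bands.

Put $\Lambda=(\kappa L/K)^K$. For an accuracy $\epsilon$ and a sufficiently large universal $c_1$, define

$$Q_1=\lceil d\Lambda^{c_1}\rceil,\qquad Q_2=Q_1+\lceil c_1\kappa^4K^8L^3d/\epsilon^2\rceil .$$

The *quota* $Q(G)$ of a cell $G$ is $Q_1$ for a stratum and $Q_2$ for a band.

**Algorithm 1.** Start from $W_0=0$. Epoch $r=0,1,\dots$ lasts $2^r$ rounds and uses the cells of $V=W_r$.

1. On round $t$, forecast $\hat p_t=p(Vx_t)$ and predict a class of least expected cost under $\hat p_t$.
2. Query $y_t$ if $x_t$ lies in some cell $G$ that contains fewer than $Q(G)$ earlier examples of this epoch.
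3. At the end of the epoch, let $W_{r+1}$ minimize $-\sum_t\log p_{y_t}(Wx_t)$ over $\mathbb R^{K\times d}$, up to an additive error of 1. The sum runs over the queried rounds of this epoch.

The program in step 3 is convex by Lemma 1. The queries do not depend on $C$.

The strata are numerous, and their role is to detect classes that $V$ misplaces. Their quota does not depend on $\epsilon$. The bands are few, and they supply the accuracy.

## 4. Main results and their consequences

### 4.1. Regret and label complexity

Let $D_t=\|\hat p_t-p(W^*x_t)\|_1$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $\epsilon\in[1/T,1]$. For every $W^*$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\sum_{t=1}^TD_t^2\,\mathbb 1\{D_t>\epsilon\}\le c\,dKL^2,\qquad N_T\le\frac{c\,\kappa^4K^{10}L^5\,d}{\epsilon^2}+d\Big(\frac{\kappa L}{K}\Big)^{cK}.\tag{2}$$

*On the same event, for every cost matrix $C\in[0,1]^{K\times K}$,*

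$$R_T\le\epsilon T_\epsilon+\frac{c\,dKL^2}{\epsilon}.$$

For a given cost matrix, the accuracy need not be chosen in advance. Let $F=\lceil c\kappa^4K^{10}L^5d\rceil$, with $c$ as in (2).

**Algorithm 2.** Run Algorithm 1 afresh with $\epsilon=1,\frac12,\frac14,\dots$ in turn. End the run with accuracy $\epsilon$ as soon as $2F/\epsilon^2$ of its forecasts have had margin at most $\epsilon$.

**Theorem 2.** *Under Assumptions 1 and 2, for every $W^*$ and every $C\in[0,1]^{K\times K}$, with probability at least $1-\delta\log_2(2T)$, Algorithm 2 satisfies for all $\epsilon\in(0,1]$*

$$R_T\le6\epsilon T_\epsilon+\frac{24F}{\epsilon},\qquad N_T\le6T_\epsilon+\frac{22F}{\epsilon^2}+d\Lambda^c .$$

These theorems have the form of Agarwal's guarantees for the BBQ and DGS rules. They need Assumption 1, whereas his hold on arbitrary streams. In exchange they contain no $\gamma_\ell$ and no norm bound. The next corollary shows that larger weights now improve the guarantee.

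**Corollary 1.** *Consider the logit link, the 0/1 cost and a fixed $K$, under Assumption 1. Suppose $\langle W_i^*-W_j^*,x\rangle$ has standard deviation at least $B>0$ for all $i\neq j$. With probability at least $1-\delta\log_2(4T)$, Algorithm 2 has*

$$R_T=\widetilde O\big(d+d^{2/3}(T/B)^{1/3}\big),\qquad N_T=\widetilde O\big(d+d^{1/3}(T/B)^{2/3}\big).$$

*The hidden factors are polynomials in $\log(T/\delta)$ that depend only on $K$.*

### 4.2. The dependence on the number of classes

The last term in (2) cannot be replaced by a polynomial in $d$, $K$ and $\log T$.

**Theorem 3.** *Fix a link of the form (1) and the 0/1 cost. Let $1\le h\le s$ and $M\ge1$ be integers with*

$$K\ge2s+2,\qquad d\ge s+1,\qquad T\ge20M(s+1)(s/h)^h .$$

*Let $\mu$ be uniform on $[-1,1]^d$. Suppose that, for every $W^*$, a possibly randomized algorithm achieves both $R_T\le T_{1/2}+M$ and $N_T\le N$ with probability at least $0.9$. Then*

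$$N\ge\frac1{200M}\Big(\frac{s}{15h}\Big)^h .$$

**Corollary 2.** *Consider the logit link, the 0/1 cost and a fixed $\epsilon\in(0,1/2]$. Let $T\to\infty$ with $K\le d=T^{o(1)}$. Require that $R_T\le\epsilon T_\epsilon+T^{o(1)}$ and $N_T\le N$ with probability at least $0.9$, uniformly over $W^*$ and over $\mu$ satisfying Assumption 1.*

*This is possible with $N=T^{o(1)}$ if and only if $K=o(\log T)$. If $K/\log T\to\infty$, it forces $N\ge T^{1-o(1)}$.*

## 5. Discussion

On centered log-concave streams, the size of the weights is no obstacle to selective sampling. The obstacle is the number of places where a class can hide, and its cost is additive.

We have not optimized the exponents in (2), and the quotas are too conservative for direct practical use. We do not know whether the factor $d$ in the additive term is needed. The analysis assumes a correctly specified model, and it says nothing about model mismatch.

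## A. Proofs of main results

The proof follows one epoch, with old estimate $V$ and new estimate $W$. Proposition 1 shows that $W$ is accurate on average in every cell. The main task is to turn these averages into pointwise accuracy.

Lemma 5 is the key step. Suppose two matrices disagree about a relevant gap at a point $x$. Then their probabilities differ visibly on a substantial part of a few strata around a contracted copy $\lambda x$. This uses both the absence of an intercept and the centering of $\mu$.

The strata therefore ensure that $V$, $W$ and $W^*$ give the same class probabilities up to constant factors. What remains is to estimate one linear function on each band, and log-concavity controls its tails. The argument fails only in cells where $V$ was poor. Those cells have small total mass and received many labels, so the error contracts from one epoch to the next (Proposition 2).

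We use the following standard facts on log-concave laws.

- Marginals, convolutions and restrictions to convex sets are log-concave.
- In one dimension the hazard rate is nondecreasing, the density is at most the inverse of the standard deviation, and $\mathbb P(|Z|>t\sqrt{\mathbb EZ^2})\le e^{1-t}$. See Lovász & Vempala (2007) for the last two.
- If $\ell$ is linear and $\mathbb P(|\ell|\le a)\ge3/4$, then $\mathbb P(|\ell|>ta)\le3^{-t/2}$ for $t\ge1$ (Borell, 1974).
- A centered density $\varphi$ on $\mathbb R^k$ has $\varphi(0)\ge e^{-k}\sup\varphi$ (Fradelizi, 1997).
- If $E_1,E_2$ are at Euclidean distance at least $t$, then (Kannan et al., 1995)
$$\mathbb P(\xi\notin E_1\cup E_2)\ge\frac{t\log2}{\mathbb E\|\xi-\mathbb E\xi\|_2}\,\mathbb P(\xi\in E_1)\,\mathbb P(\xi\in E_2).\tag{3}$$

### A.1. Convergence within cells

For a matrix $U$, let $D_U(x)=\|p(Ux)-p(W^*x)\|_1$. Consider a complete epoch of length $n\le T$, and condition on the past. Call a cell $G$ *light* if $\mu(G)\le Q(G)/(2n)$, and *heavy* otherwise. Let $\mathcal L$ be the union of the light cells.

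**Proposition 1.** *There is $A=c\,dKL$ such that, with probability at least $1-(T+2)\tau$, the new estimate $W$ satisfies*

$$\int_{\mathcal L}D_W^2\,d\mu\le\frac An,\qquad\int_GD_W^2\,d\mu\le\frac{4A\,\mu(G)}{Q(G)}\quad\text{for every heavy cell }G.\tag{4}$$

The proof combines the bracketing analysis of maximum likelihood (Wong & Shen, 1995) with offset symmetrization (Liang et al., 2015).

**Proof of Proposition 1.** *A cover that needs no norm bound.* Fix at most $2T$ points and let $\eta=1/\lceil8\kappa K^3T^2\rceil$. Classify matrices $U$ by the signs of $\langle U_j-U_l,x\rangle-a$, over all these points $x$, all pairs $j,l$, and all $a\in\eta\mathbb Z\cap[-1/\eta,1/\eta]$. Any $b$ affine functions on $\mathbb R^{dK}$ have at most $(2b+1)^{dK}$ sign patterns. So the number of groups is at most some $\mathcal N$ with $\log\mathcal N\le c\,dKL$.

Take $U,U'$ in the same group. Their winners at $x$ can differ only if some $\xi_l-\xi_j$ lies between $\langle U_j-U_l,x\rangle$ and $\langle U'_j-U'_l,x\rangle$. This interval either has length at most $\eta$ or lies outside $[-1/\eta,1/\eta]$. The variable $\xi_l-\xi_j$ has density at most $2\kappa$ and second moment at most 8. In both cases the probability is at most $8\kappa\eta$. Hence, at all the fixed points,

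$$\|p(Ux)-p(U'x)\|_1\le8\kappa K^2\eta\le1/(KT^2).$$

Let $h_U(x)=\sum_j\big(\sqrt{p_j(Ux)}-\sqrt{p_j(W^*x)}\big)^2\in[0,2]$. Then $D_U^2\le4h_U$. Within a group, $|h_U-h_{U'}|\le2/T$ at the fixed points.

*Error on the queried points.* Condition on the examples of the epoch, which determine the queries. For a representative $U$ of a group, put $u_{t,j}=p_j(Ux_t)+1/(KT^2)$. This dominates $p_j(U'x_t)$ throughout the group, and

$$\mathbb E\sqrt{u_{t,y_t}/p_{y_t}(W^*x_t)}\le1-\tfrac12h_U(x_t)+\tfrac1T .$$

Multiply over the queried rounds, and apply Markov's inequality and a union bound. With probability at least $1-\tau$, all representatives satisfy

$$\tfrac12\sum_{\text{queried}}\log\frac{u_{t,y_t}}{p_{y_t}(W^*x_t)}\le1-\tfrac12\sum_{\text{queried}}h_U(x_t)+\log\mathcal N+L.$$

For the group containing $W$, the left side is at least $-1/2$. Thus $\sum_{\text{queried}}h_W(x_t)\le c\,dKL$.

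*Error in the population.* Number the rounds of the epoch from 1 to $n$. Call $(t,x)$ *marked* if $t\mu(G)\le Q(G)/2$ for some cell $G\ni x$. Given a marked $(t,x_t)$, the Chernoff bound shows that the quota of that cell is already full with probability at most $e^{-Q_1/6}\le\tau$. So all marked rounds are queried, except with probability $T\tau$.

Define

$$f_{U,t}(x)=h_U(x)\mathbb 1\{(t,x)\text{ marked}\},\qquad Z=\sup_U\sum_t\big(\mathbb Ef_{U,t}-3f_{U,t}(x_t)\big).$$

By Jensen's inequality, $\mathbb Ee^{Z/4}$ does not decrease if we replace $\mathbb Ef_{U,t}$ by $f_{U,t}(x_t')$ for an independent sample. Swap each pair $(x_t,x_t')$ at random, and condition on the unordered pairs. Passing to representatives changes the sum by at most 8. For $a,b\in[0,2]$,

$$\tfrac12\big(e^{(a-3b)/4}+e^{(b-3a)/4}\big)\le e^{-(a+b)/4+(a-b)^2/8}\le1 .$$

Therefore $\mathbb Ee^{Z/4}\le e^2\mathcal N$, and $Z\le c\,dKL$ with probability at least $1-\tau$.

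On these three events, $\int\omega D_W^2\,d\mu\le A$, where $\omega(x)$ counts the $t\le n$ for which $(t,x)$ is marked. On a light cell $\omega=n$. On a heavy cell $G$ we have $\omega\ge\lfloor Q(G)/(2\mu(G))\rfloor\ge Q(G)/(4\mu(G))$. This gives (4). □

### A.2. The geometry of strata

We need two geometric lemmas, whose proofs are deferred to Appendix C.

**Lemma 2.** *For every $V$, some family of at most $\Lambda^2$ strata has total mass at least $1-\tau$.*

Now fix $V$, $W$ and $W^*$. Every set and function we consider depends on $x$ only through its projection on the span of their rows. We may therefore work in dimension $k=3K$, by projecting if $d>k$ and by appending independent Gaussian coordinates if $d<k$. We still write $\mu$ for the resulting centered log-concave law.

Let $\varphi$ be its density, let $\varphi_*=\sup\varphi$, and define the convex sets $\Gamma_s=\{\varphi\ge e^{-s}\varphi_*\}$. We discard the null set on which two distinct rows of $V$ have equal scores.

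For a stratum $S$, let $S^+$ be the union of the strata with the same leader whose finite indices each differ from those of $S$ by at most one. A point belongs to $S^+$ for at most $3^K$ strata $S$. Put $\beta=e^{-21k}$.

**Lemma 3.** *(a) $\mu(\Gamma_s^c)\le2^ke^{-s/2}$.*

*(b) For $\lambda\in(0,1]$ we have $\lambda\Gamma_s\subseteq\Gamma_{k+\lambda s}$, and $\mu(E)\le(e/\lambda)^k\mu(\lambda E)$ for every measurable $E$.*

*(c) Let $2x_0\in\Gamma_{2k}$ and let $S$ be the stratum of $x_0$. There is a bounded, origin-symmetric convex set $R$ of positive volume such that $x_0+R\subseteq S^+$, and every $E\subseteq x_0+R$ with $\operatorname{vol}(E)\ge\operatorname{vol}(R)/3$ has $\mu(E)\ge\beta\mu(S^+)$.*

For $U\in\{W,W^*\}$, write $g_j^U(x)=\langle U_{i(x)}-U_j,x\rangle$, where $i(x)$ is still the leader under $V$. Say that $U$ *tracks* $V$ at $x$ if every class $j$ satisfies

$$|g_j^U(x)-g_j^V(x)|\le1/\kappa\qquad\text{or}\qquad\min\{g_j^U(x),g_j^V(x)\}\ge4L.\tag{5}$$

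**Lemma 4.** *If $U$ tracks $V$ at $x$, then $p_j(Vx)\le8(p_j(Ux)+K\tau)$ for all $j$. The same holds with $U$ and $V$ exchanged.*

*Proof.* Let $J$ be the set of classes that satisfy the first condition in (5). By Lemma 1(b), every other class has probability at most $\tau$ under both matrices, so we may take $j\in J$.

If $j$ wins under $Vx-(2/\kappa)\mathbf 1_j$, then under $Ux$ it almost surely beats all other classes of $J$. The winner under $Ux$ is then either $j$ or a class outside $J$. Lemma 1(a) gives $e^{-2}p_j(Vx)-\tau\le p_j(Ux)+(K-1)\tau$. The argument is symmetric in $U$ and $V$. □

From now on, let $\lambda$ be the power of two in $\big(\frac{K}{12\kappa L},\frac{K}{6\kappa L}\big]$. The map $S\mapsto\lambda S$ permutes the strata. Define

$$\epsilon_1=\frac{\pi_0^2e^{-K}\lambda}{400\,\kappa K^{3/2}} .$$

**Lemma 5.** *Let $x\in\Gamma_{8L}$ lie in the stratum $S$, and suppose that $U$ does not track $V$ at $x$. Then*

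$$\mu\big\{x'\in(\lambda S)^+:\|p(Ux')-p(Vx')\|_1>2\epsilon_1\big\}\ge\beta\,\mu\big((\lambda S)^+\big).$$

*Proof.* Let $j$ violate (5), and put $i=i(x)$ and $x_0=\lambda x$. Since $16\lambda L\le k$, Lemma 3(b) gives $2x_0\in\Gamma_{2k}$. Take $R$ from Lemma 3(c), and let $x'$ be uniform on $x_0+R$. The leader is $i$ throughout this set, so the gaps are linear there.

At $x_0$, one of $g_j^U,g_j^V$ is below $4\lambda L\le K/\kappa$. By symmetry, it is also below $K/\kappa$ at $x'$ with probability at least $1/2$.

The function $g_j^U-g_j^V$ has a value $a$ at $x_0$ with $|a|>\lambda/\kappa$. Its increment from $x_0$ to $x'$ is either zero or has a symmetric unimodal density. Compare the three consecutive intervals of length $2|a|/5$ that start at zero and run towards $-a$. The third has probability at most $1/6$, and it is the event that the increment lies within $|a|/5$ of $-a$.

Hence, on at least a third of $x_0+R$ by volume,

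$$\min\{g_j^U,g_j^V\}\le K/\kappa,\qquad|g_j^U-g_j^V|\ge\lambda/(5\kappa).$$

At any such $x'$, we claim that some class $l$ satisfies

$$\max\{p_l(Ux'),p_l(Vx')\}\ge\pi_0e^{-K}/6,\qquad|g_l^U(x')-g_l^V(x')|\ge\lambda/(5\kappa).$$

Suppose first that the score of $i$ under $U$ is within $1/\kappa$ of the largest. Then $j$ is within $(K+1)/\kappa$ of the largest score under one of the two matrices. We take $l=j$, using Lemma 1(b) and $\tau\le\pi_0e^{-K-1}/2$. Otherwise, let $l$ have the largest score under $U$. Then $p_l(Ux')\ge\pi_0$, $g_l^U<-1/\kappa$ and $g_l^V\ge0$. This proves the claim.

Finally, $p_i(Vx')\ge\pi_0$. The lower bound of Lemma 1(c) for the pair $i,l$ is therefore at least $\pi_0^2e^{-K}\lambda/(150\kappa K^{3/2})>2\epsilon_1$. Lemma 3(c) completes the proof. □

### A.3. A contraction across epochs

Let $\epsilon_0=\min\{\epsilon,\epsilon_1\}$, and define

$$\Psi(U)=\int D_U^2\,\mathbb 1\{D_U>\epsilon_0\}\,d\mu .$$

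**Proposition 2.** *If (4) holds, then $\Psi(W)\le2A/n+\Psi(V)/4$.*

**Proof of Proposition 2.** Put $H=2\cdot3^K(e/\lambda)^k/(\beta\epsilon_1^2)$. Each of $\kappa$, $K$, $L$, $A/d$, $1/\epsilon_1$ and $H$ is at most $\Lambda^c$. So for any prescribed universal $c'$, a large enough $c_1$ gives

$$Q_1\ge100K^2LAH,\qquad Q_2\ge c'\kappa^4K^7L^2A/\epsilon_0^2.\tag{6}$$

Since $\kappa\le T$ and $\epsilon\ge1/T$, a large enough $c_0$ gives

$$16K\tau\le\min\{\pi_0,e^{-m_0}\},\qquad400\,\kappa K\sqrt\tau\le\epsilon_0,\qquad4K^2L\tau\le1/T.\tag{7}$$

Also $\mu(\Gamma_{8L}^c)\le\tau$, by Lemma 3(a).

*Step 1: strata.* Call a stratum $S$ *suspect* if $D_V>\epsilon_1$ on at least a $\beta/2$ fraction of the mass of $(\lambda S)^+$. Lemma 3(b) and the bounded overlap of the sets $S^+$ give

$$\sum_{S\text{ suspect}}\mu(S)\le\Big(\frac e\lambda\Big)^k\frac{2\cdot3^K}{\beta}\,\mu\{D_V>\epsilon_1\}\le H\Psi(V).\tag{8}$$

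If $S$ is not suspect, Lemma 5 shows that $W^*$ tracks $V$ on $S\cap\Gamma_{8L}$.

Suppose that $S$ is also heavy, and write $S'=(\lambda S)^+$. Then $1/n\le2\mu(S)/Q_1\le2(e/\lambda)^k\mu(S')/Q_1$. Splitting $S'$ into light and heavy strata, (4) and (6) yield

$$\int_{S'}D_W^2\,d\mu\le\frac An+\frac{4A\mu(S')}{Q_1}\le\frac{6A(e/\lambda)^k}{Q_1}\mu(S')\le\frac{\beta\epsilon_1^2}2\mu(S').$$

So $D_W>\epsilon_1$ on at most a $\beta/2$ fraction of $S'$. By the triangle inequality, $\|p(Wx')-p(Vx')\|_1>2\epsilon_1$ on less than a $\beta$ fraction. Lemma 5 now shows that $W$ also tracks $V$ on $S\cap\Gamma_{8L}$.

*Step 2: bands.* Call a band *suspect* if $W^*$ fails to track $V$ on more than $1/8$ of its mass. By Step 1, a suspect band has mass at most $8(H\Psi(V)+\tau)$.

Let $B=B_{ijm}$ be heavy and not suspect, and put $\rho=\sqrt{32A/Q_2}$. By (4), $D_W\le\rho$ on at least $7/8$ of $B$. Wherever $W^*$ tracks $V$ in $B$, Lemma 4 and (7) give

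$$p_j(W^*x)\ge e^{-m}/16,\qquad p_i(W^*x)\ge\pi_0/16.$$

The function $\ell_j=g_j^W-g_j^{W^*}$ is linear on $B$. By the lower bound of Lemma 1(c), on at least $3/4$ of $B$,

$$\min\{1,|\ell_j|\}\le a:=1280\,\kappa K^{5/2}\rho\,e^m .$$

The restriction of $\mu$ to $B$ is log-concave. If $a<1$, Borell's inequality with $t=2L$ shows that

$$\min\{1,|\ell_j|\}\le2560\,\kappa K^{5/2}L\rho\,e^m\tag{9}$$

on $B$, outside an exceptional set of mass at most $\tau$. If $a\ge1$, then (9) holds everywhere.

*Step 3: the remaining points.* Let $x\in\Gamma_{8L}$ lie in no light cell, no suspect cell and no exceptional set. Both $W$ and $W^*$ track $V$ at $x$. Put $\bar p_j=\max\{p_j(Wx),p_j(W^*x)\}$, and consider a class $j\ne i(x)$.

- If $p_j(Vx)\ge e^{-m_0}$, take the smallest $m$ with $x\in B_{i(x)jm}$. Then $p_j(Vx)\le e^{1-m}$, so Lemma 4 gives $\bar p_j+\tau\le23e^{-m}$. Moreover (9) applies.
- Otherwise Lemma 4 gives $\bar p_j+\tau\le9e^{-m_0}\le25\sqrt\tau$.

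The upper bound of Lemma 1(c), followed by (6) and (7), gives

$$D_W(x)\le c\,\kappa^2K^{7/2}L\rho+200\,\kappa K\sqrt\tau\le\epsilon_0 .$$

Such points contribute nothing to $\Psi(W)$.

*Step 4: the total.* Light cells contribute at most $A/n$. By (4), (6) and (8), heavy suspect cells contribute at most

$$\frac{4A}{Q_1}\Big(H\Psi(V)+4K^2L\big(H\Psi(V)+\tau\big)\Big)\le\frac{\Psi(V)}4+\tau .$$

The set $\Gamma_{8L}^c$ and the exceptional sets have total mass at most $(1+K^2L/2)\tau$, and $D_W^2\le4$. All the terms in $\tau$ add up to at most $4K^2L\tau\le A/n$. □

### A.4. Proofs of Theorems 1 and 2

The forecast gives each expected cost to within $D_t/2$. So the regret of round $t$ is at most $D_t$, and the forecast margin is within $D_t$ of the true margin.

**Proof of Theorem 1.** Suppose (4) holds in every complete epoch. Proposition 2 gives

$$2^{r+1}\Psi(W_{r+1})\le4A+\tfrac12\,2^r\Psi(W_r).$$

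Since $\Psi(W_0)\le4$, induction yields $2^r\Psi(W_r)\le8A$ for all $r$.

Given the past, the variables $D_t^2\mathbb 1\{D_t>\epsilon_0\}$ of epoch $r$ are independent, lie in $[0,4]$, and have mean $\Psi(W_r)$. By the Chernoff bound, their sum is at most $2^{r+1}\Psi(W_r)+4L$, except with probability $\tau$. There are at most $\log_2(2T)\le L$ epochs. This proves the first bound in (2).

By Lemma 2, an epoch visits at most $\Lambda^2$ strata, except with probability $T\tau$. Every query is among the first $Q(G)$ examples of some cell $G$. The epoch therefore makes at most $\Lambda^2Q_1+K^2LQ_2$ queries, and summing over epochs gives the second bound. The total failure probability is at most $T(2T+3)\tau\le\delta$.

For the regret we use the decomposition of Dekel et al. (2010) and Agarwal (2013). A round with regret in $(0,\epsilon]$ has margin at most $\epsilon$, so these rounds contribute at most $\epsilon T_\epsilon$. A round with larger regret has $D_t>\epsilon$, and its regret is at most $D_t\le D_t^2/\epsilon$. □

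**Proof of Theorem 2.** A run with accuracy $2^{-r}$ can end only if $T\ge2\cdot4^r$. Thus there are at most $\log_2(2T)$ runs, all with accuracy at least $1/T$. Each starts at a stopping time and is an initial segment of a $T$-round execution of Algorithm 1. By a union bound, (2) holds for all of them.

Consider the run with accuracy $\eta$. A round with $D_t\le\eta$ and forecast margin above $\eta$ has no regret. The run therefore has regret at most $\eta\cdot2F/\eta^2+F/\eta=3F/\eta$. If $\bar\eta$ is the accuracy of the last run, summing geometric series gives

$$R_T\le6F/\bar\eta,\qquad N_T\le\tfrac43F/\bar\eta^2+d\Lambda^c .$$

This proves the theorem when $\epsilon<4\bar\eta$.

If $\epsilon\ge4\bar\eta$, then the run with accuracy $\eta=2\bar\eta$ was completed. At most $F/\eta^2$ of its rounds had $D_t>\eta$, so at least $F/\eta^2$ had true margin at most $2\eta\le\epsilon$. Hence $F/\bar\eta^2\le4T_\epsilon$ and $F/\bar\eta\le\epsilon T_\epsilon$, which gives both bounds. □

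**Proof of Corollary 1.** If the two largest true scores differ by $g$, the margin is at least $(1-e^{-g})/K$. For $\epsilon\le1/(2K)$, margin at most $\epsilon$ thus forces $g\le2K\epsilon$. Each score difference has density at most $1/B$, so this event has probability at most $2K^3\epsilon/B$. By the Chernoff bound, $T_\epsilon\le4K^3\epsilon T/B+\log(1/\delta)$ with probability at least $1-\delta$. Apply Theorem 2 with $\epsilon=\min\{(dB/T)^{1/3},1/(2K)\}$. □

### A.5. Proof of Theorem 3

As in the lower bounds of Dasgupta (2005), we hide a small region and compare with an instance that lacks it. Our candidate regions overlap, so we must also bound how many of them one query can inspect.

*The regions.* Number the coordinates $x^{(0)},x^{(1)},\dots$, and let

$$P=\{x:|x^{(j)}|<x^{(0)}\text{ for }j=1,\dots,s\}.$$

Then $\mu(P)=1/(2s+2)$. Given $P$, the variables $u_j=(1-x^{(j)}/x^{(0)})/2$ are independent and uniform on $[0,1]$. Put $a=h^2/s$. For each $J\subseteq\{1,\dots,s\}$ of size $h$, define

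$$G_J=\Big\{x\in P:\sum_{j\in J}u_j<a\Big\}.$$

Multiplying the inequality by $x^{(0)}$ shows that $G_J=\{x\in P:\langle w_J,x\rangle>0\}$ for some vector $w_J$. These sets have a common mass $m\ge(h/s)^h/(2s+2)$.

Let $\nu(x)$ count the sets $G_J$ that contain $x$. If $|J'\setminus J|=r$, independence and the volume of a simplex give $\mu(G_{J'}\mid G_J)\le a^r/r!$. Therefore

$$\mathbb E[\nu\mid G_J]\le\sum_{r=0}^h\binom hr\frac{s^r}{r!}\,\frac{a^r}{r!}=\sum_{r=0}^h\binom hr\Big(\frac{h^r}{r!}\Big)^2\le(2e^2)^h\le15^h.\tag{10}$$

*The instances.* In the null instance, one class has score 0 and $2s$ classes have scores $\theta^2(\pm x^{(j)}-x^{(0)})$. All remaining classes, including class $K$, have score $-\theta x^{(0)}$. Instance $J$ changes the score of class $K$ to $\theta\langle w_J,x\rangle$.

As $\theta\to\infty$, the label distribution converges to a point mass for almost every $x$. The limiting labels of the null instance and instance $J$ differ exactly on $G_J$.

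For fixed $T$, the following hold with probability tending to one: all labels equal their limits, $T_{1/2}=0$, and the regret is within $1/2$ of the number of mistakes. So on each limiting instance, with probability at least $0.9$, the algorithm makes at most $M$ mistakes and $N$ queries.

*Counting.* Run the algorithm on the limiting null instance and on the limiting instance $J$, with the same examples and the same randomness. Let $T'=\lceil10M/m\rceil\le T$, so that $10M\le T'm\le11M$. Consider three events.

- Both runs meet their guarantees. This fails with probability at most $0.2$.
- More than $2M$ of the first $T'$ examples lie in $G_J$. By the Chernoff bound, this fails with probability at most $e^{-3.2M}<0.1$.
- All those examples have $\nu\le\nu_0:=110M\cdot15^h$. By (10) and Markov's inequality, this fails with probability at most $0.1$.

When all three hold, the null run queries one of those examples. Otherwise the two runs coincide through round $T'$, and each of those examples is a mistake in at least one of them.

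So for each $J$, with probability at least $0.6$, the null run makes at most $N$ queries and one of them is a point of $G_J$ with $\nu\le\nu_0$. At most $N\nu_0$ of these events can occur together. Taking expectations gives $N\nu_0\ge0.6\binom sh\ge0.6(s/h)^h$. □

**Proof of Corollary 2.** If $K=o(\log T)$, apply Theorem 1 with $\kappa=1$ and $\delta=0.1$. Since $K\log(L/K)=o(\log T)$, both bounds have the required size.

For the converse, let $M=T^{o(1)}$ be an integer bound on the additive regret term. Take $h=\lfloor\alpha\log T\rfloor$ and $s=bh$, for a fixed integer $b\ge30$ and a fixed $0<\alpha<1/\log b$. For large $T$, Theorem 3 applies whenever $K\ge3\alpha b\log T$. It gives

$$N\ge T^{\alpha\log(b/15)-o(1)}.$$

If $K/\log T$ is bounded away from zero along a subsequence, take $b=30$ and $\alpha$ small. If $K/\log T\to\infty$, every such pair is allowed. With $\alpha=(1-1/b)/\log b$, the exponent tends to one as $b\to\infty$. □

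## B. Proof of Lemma 1

The set of pairs $(z,\xi)$ for which $j$ wins is convex. Hence $p_j$ is a marginal of a log-concave function, and it is log-concave.

(a) By Assumption 2, $\log(\bar F+\tau)$ is $\kappa$-Lipschitz. Evaluate it at $\max_{l\ne j}(z_l+\xi_l)-z_j$ and at this point plus $t$, and average over the other noise coordinates.

(b) If $z_j$ is largest, then $j$ wins whenever $\xi_j$ is largest, so $p_j(z)\ge p_j(0)$. The second claim follows from this and (a). For the third, $\xi_j-\xi_i$ is log-concave with second moment at most 8, so $p_j(z)\le e^{1-4L/\sqrt8}\le\tau$.

(c) For the lower bound, let $\eta=|\Delta_j-\Delta_i|>0$. Among the sorted coordinates of $\Delta$ between $\Delta_i$ and $\Delta_j$, two consecutive ones differ by at least $\eta/K$. Let $J$ be the set of classes above this jump. It contains exactly one of $i$ and $j$.

Let $E_1$ be the set of $\xi$ whose winner under $z$ is in $J$. Let $E_2$ be the set whose winner under $z'$ is not in $J$. The function

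$$\xi\mapsto\max_{l\in J}(z_l+\xi_l)-\max_{l\notin J}(z_l+\xi_l)$$

is 2-Lipschitz, nonnegative on $E_1$, and at most $-\eta/K$ on $E_2$. So the two sets are at distance at least $\eta/(2K)$.

Put $a=\sum_{l\in J}p_l(z)$, $b=\sum_{l\in J}p_l(z')$ and $\gamma=\min\{1,\eta\}/(5K^{3/2})$. Since $\mathbb E\|\xi-\mathbb E\xi\|_2\le\sqrt{2K}$, inequality (3) gives $b-a\ge\gamma a(1-b)$. In particular $b\ge a$, and so

$$\bar p_i\bar p_j\le b(1-a)=a(1-b)+(b-a)\le\frac{2(b-a)}\gamma\le\frac{\|p(z)-p(z')\|_1}{\gamma}.$$

For the upper bound, put $t_l=|\Delta_l-\Delta_i|$ and use the same noise under $z$ and $z'$. Suppose the respective winners are $l\ne l'$. Under either score vector, the winner leads the other of these two classes by at most $t_l+t_{l'}$. Almost surely, one of two cases holds.

- If $t_l\ge t_{l'}$, then $l$ wins under $z$ but not under $z-2t_l\mathbf 1_l$.
- Otherwise, $l'$ wins under $z'$ but not under $z'-2t_{l'}\mathbf 1_{l'}$.

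By (a), an event of either type for a class $l$ has probability at most $2\kappa(\bar p_l+\tau)\min\{1,t_l\}$. The $\ell_1$ distance is at most twice the probability that the winners differ. Summing over classes and the two types proves the claim. □

## C. Auxiliary results for Theorems 1 and 2

### C.1. Proof of Lemma 2

Let $Z>0$ have a log-concave density $f$ and distribution function $F_Z$. For $s\le t$, monotonicity of the hazard rate gives $f(s)\le f(t)/(1-F_Z(t))$. Integrating over $s$ gives

$$F_Z(t)\big(1-F_Z(t)\big)\le tf(t).$$

Hence $\log\frac{F_Z(t)}{1-F_Z(t)}-\log t$ is nondecreasing. So for $a\ge1$, each of the events $Z\ge a\operatorname{med}(Z)$ and $Z\le\operatorname{med}(Z)/a$ has probability at most $1/a$. The offset $o=\lfloor\log_2Z\rfloor-\lfloor\log_2\operatorname{med}(Z)\rfloor$ therefore satisfies

$$\mathbb P(|o|\ge r)\le4\cdot2^{-r},\qquad\mathbb E\,2^{|o|/2}\le14 .$$

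Draw $x\sim\mu$. Reveal its leader, and then the indices of its stratum one at a time. At each step we have conditioned on a convex set. The next gap is thus either identically zero or has a log-concave density on $(0,\infty)$.

Let $o_j$ be its offset relative to its conditional median, with $o_j=0$ for a zero gap. The leader and the offsets determine the stratum. Iterating the moment bound and applying Markov's inequality gives

$$\mathbb P\Big(\sum_j|o_j|>4L\Big)\le14^K2^{-2L}\le\tau .$$

The number of choices of a leader and offsets with $\sum_j|o_j|\le4L$ is at most

$$K\,2^K\binom{\lfloor4L\rfloor+K}{K}\le K(28L/K)^K\le\Lambda^2. \qquad\square$$

### C.2. Proof of Lemma 3

(a) Take $\varphi$ upper semicontinuous, with mode $x_*$. Outside $\Gamma_s$,

$$\varphi(x)\le e^{-s/2}\sqrt{\varphi(x)\varphi_*}\le e^{-s/2}\varphi\big((x+x_*)/2\big).$$

Integrating proves the claim.

(b) Log-concavity and Fradelizi's inequality give

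$$\varphi(\lambda x)\ge e^{-k}\varphi_*^{1-\lambda}\varphi(x)^\lambda\ge e^{-k}\varphi(x).$$

The first inequality gives the inclusion. The second gives the bound on $\mu(E)$, after a change of variables.

(c) Let $B=\Gamma_{6k}\cap(-\Gamma_{6k})$. We first show that this symmetric set is large, in the spirit of Milman & Pajor (2000).

By (a), $\mu(\Gamma_{3k})\ge1/2$. Also $\operatorname{vol}(\Gamma_{3k})\le e^{3k}/\varphi_*$. The sum of two independent draws from $\mu$ lies in $2\Gamma_{3k}$ with probability at least $1/4$, so

$$\sup(\varphi*\varphi)\ge\frac{\varphi_*}{4\cdot2^ke^{3k}} .$$

The density $\varphi*\varphi$ is centered and log-concave. Fradelizi's inequality and $k\ge6$ give

$$\int\varphi(x)\varphi(-x)\,dx=(\varphi*\varphi)(0)\ge e^{-5k}\varphi_* .$$

The complement of $B$ contributes at most $2e^{-6k}\varphi_*$ to this integral, and $B$ contributes at most $\varphi_*^2\operatorname{vol}(B)$. Therefore

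$$\varphi_*\operatorname{vol}(B)\ge e^{-5k}/2.\tag{11}$$

Let $i=i(x_0)$ and $v_j(u)=\langle V_i-V_j,u\rangle$. Define

$$R=\big\{u\in\tfrac12B:|v_j(u)|\le v_j(x_0)/2\text{ for all }j\big\}.$$

Each $v_j$ is either identically zero or positive at $x_0$, so $R$ has positive volume. Adding $u\in R$ to $x_0$ preserves the leader and multiplies each positive gap by a factor in $[1/2,3/2]$. Thus $x_0+R\subseteq S^+$. Moreover, $x_0+u$ is the midpoint of $2x_0$ and $2u$, so $x_0+R\subseteq\Gamma_{6k}$.

It remains to compare $\operatorname{vol}(R)$ with $\mu(S^+)$. On $S^+$ we have $0\le v_j\le4v_j(x_0)$. For any $y$, the difference of two points of $S^+\cap(y+B)$ therefore lies in $8R$. Hence

$$\operatorname{vol}\big(S^+\cap(y+B)\big)\le8^k\operatorname{vol}(R).$$

For $b\in B$, log-concavity gives $\varphi(y+b)\varphi(-b)\le\varphi(y/2)^2\le\varphi_*\varphi(y/2)$. So $\varphi(y+b)\le e^{6k}\varphi(y/2)$. Integrating over $y$,

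$$\mu(S^+)\operatorname{vol}(B)=\int\mu\big(S^+\cap(y+B)\big)\,dy\le16^ke^{6k}\operatorname{vol}(R).$$

Combining this with (11), any $E$ as in the statement satisfies

$$\mu(E)\ge\tfrac13e^{-6k}\varphi_*\operatorname{vol}(R)\ge\tfrac16\,16^{-k}e^{-17k}\mu(S^+)\ge e^{-21k}\mu(S^+).\qquad\square$$

## References

- Agarwal, A. Selective sampling algorithms for cost-sensitive multiclass prediction. *ICML*, 2013.
- Balcan, M.-F. and Long, P. Active and passive learning of linear separators under log-concave distributions. *COLT*, 2013.
- Bárány, I. and Larman, D. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 1988.
- Besau, F., Gusakova, A., Reitzner, M., Schütt, C., Thäle, C., and Werner, E. Spherical convex hull of random points on a wedge. arXiv:2203.07916, 2022.
- Borell, C. Convex measures on locally convex spaces. *Arkiv för Matematik*, 1974.
- Boudart, P., Gaillard, P., and Rudi, A. Enjoying non-linearity in multinomial logistic bandits: a minimax-optimal algorithm. arXiv:2507.05306, 2025.
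- Cesa-Bianchi, N., Gentile, C., and Orabona, F. Robust bounds for classification via selective sampling. *ICML*, 2009.
- Chen, Y. and Biros, G. FIRAL: an active learning algorithm for multinomial logistic regression. arXiv:2409.07379, 2024.
- Dasgupta, S. Coarse sample complexity bounds for active learning. *NIPS*, 2005.
- Dekel, O., Gentile, C., and Sridharan, K. Robust selective sampling from single and multiple teachers. *COLT*, 2010.
- Diakonikolas, I., Kane, D., and Ma, M. Active learning of general halfspaces: label queries vs membership queries. *NeurIPS*, 2024.
- Diakonikolas, I., Iakovidis, G., and Ma, M. Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428, 2026.
- Faury, L., Abeille, M., Calauzènes, C., and Fercoq, O. Improved optimistic algorithms for logistic bandits. *ICML*, 2020.
- Foster, D., Kale, S., Luo, H., Mohri, M., and Sridharan, K. Logistic regression: the importance of being improper. *COLT*, 2018.
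- Fradelizi, M. Sections of convex bodies through their centroid. *Archiv der Mathematik*, 1997.
- Kannan, R., Lovász, L., and Simonovits, M. Isoperimetric problems for convex bodies and a localization lemma. *Discrete & Computational Geometry*, 1995.
- Krishnamurthy, A., Agarwal, A., Huang, T.-K., Daumé III, H., and Langford, J. Active learning for cost-sensitive classification. *ICML*, 2017.
- Liang, T., Rakhlin, A., and Sridharan, K. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
- Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- Milman, V. and Pajor, A. Entropy and asymptotic geometry of non-symmetric convex bodies. *Advances in Mathematics*, 2000.
- Sekhari, A., Sridharan, K., Sun, W., and Wu, R. Selective sampling and imitation learning via online regression. arXiv:2307.04998, 2023.
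- Wong, W. H. and Shen, X. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 1995.
- Zhu, Y. and Nowak, R. Efficient active learning with abstention. *NeurIPS*, 2022.
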